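# Exponential Convergence to a Nash Equilibrium in All Games from One Bit per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Hines and Larson's FRAME keeps a proposed strategy profile whenever it lowers the maximum regret, and it approaches the set of Nash equilibria in every finite game. We show that the same greedy rule supports a much stronger guarantee. Our algorithm, TRACE, converges almost surely to a single Nash equilibrium in every finite game, and its regret eventually falls exponentially, with an explicit exponent. Its only information about the game is whether each proposal was kept. A second algorithm, which may decline an improvement, has a finite-time guarantee and consults arbitrary experts throughout. Lower bounds show that one bit per round permits nothing faster than exponential convergence, and that both terms of the finite-time guarantee are needed.

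## 1. Introduction

How little can agents know about a game and still learn an equilibrium quickly? Random search is known to succeed in very broad classes of games [5, 7, 9], but it is slow. Faster procedures usually rely on special structure, or on agents who know the payoffs or can communicate them [3, 8].

In this paper we study the greedy search underlying FRAME [9]. Agents propose a profile and keep it if it has less regret than the current one. We suppose that this verdict is all they ever learn about the game. We allow any number of agents and actions, and we do not assume that equilibria are isolated or regular.

Our procedure, *Tie-based Regret Assessment with Consultation of Experts* or *TRACE*, converges to one equilibrium, with regret eventually at most $2^{-t/K}$ in round $t$. The number $K$ is polynomial in the size of the payoff table and does not depend on the payoffs. To our knowledge, this is the first exponential rate for greedy regret search that holds in all games. We count rounds, and make no claim of computational efficiency.

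Section 2 describes the setting. Section 3 presents TRACE and proves the main result. Section 4 gives the finite-time variant and the lower bounds, and Section 5 concludes.

## 2. Background

This section covers stage games (Section 2.1), regret (Section 2.2) and the learning model (Section 2.3).

### 2.1 Stage Games

There are $n$ agents. Agent $i$ has $m_i\ge2$ actions and a utility $u_i$, scaled so that changing its own action changes $u_i$ by at most 1. We write $A$ for the set of joint actions, $\Sigma=\prod_i\Sigma_i$ for the set of mixed profiles, and $\mathcal N$ for the set of Nash equilibria. Let

$$M=\sum_i m_i,\qquad D=M-n.$$

Dropping each agent's last probability places $\Sigma$ in $\mathbb R^D$. Distances use the maximum norm, and $B(x,h)$ is the closed cube of radius $h$ around $x$. For a function $f$, let $\|f\|=\max_\Sigma|f|$.

Logarithms have base 2. The constants $c_0,c_1,\dots$ are absolute. Constants hidden by $O(\cdot)$ depend only on $m_1,\dots,m_n$.

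### 2.2 Regret

**Definition 1** *The gain of agent $i$ from action $a$ is the function $g_{i,a}(\sigma)=u_i(a,\sigma_{-i})-u_i(\sigma)$. The regret is $r=\max_{i,a}g_{i,a}$. A gain attaining this maximum at $\sigma$ is on top at $\sigma$.*

There are at most $M$ distinct gains. Each gain $f$ is affine in every agent's strategy, has $\|f\|\le1$, and is $2D\|f\|$-Lipschitz. The regret is nonnegative and vanishes exactly on $\mathcal N$.

If $r$ vanishes on an open set, then all agents are indifferent there, and hence everywhere. Our upper bounds are trivial in that case, so we assume that $\mathcal N$ has empty interior.

The function $r$ is semialgebraic. We use the following standard facts [2, 4].

- **(S1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic set has finitely many connected components, and each is path connected.
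- **(S2)** Every point in the closure of a semialgebraic set is the start of a continuous path that otherwise lies in the set.
- **(S3)** If $\varphi$ is semialgebraic and $\varphi(\theta)\to0$ as $\theta\downarrow0$, then $\varphi(\theta)\le\theta^\beta$ for some $\beta>0$ and all small $\theta$.
- **(S4)** If $f$ is continuous and semialgebraic on a compact set $X$, there is a semialgebraic homeomorphism $H$ from a finite simplicial complex onto $X$ such that $f\circ H$ is affine on each simplex.

By (S3), each game has an $\alpha>0$ such that, whenever $r(\sigma)$ is small enough,

$$\operatorname{dist}(\sigma,\mathcal N)\le r(\sigma)^\alpha. \tag{1}$$

### 2.3 Repeated Games

In round $t$ the agents play a current profile $\sigma^t$ and announce a proposal $y$, each supplying its own component. They learn one bit, which says whether $r(y)<r(\sigma^t)$. If so, the proposal *succeeds*. Only a successful proposal may be adopted, so regret never increases. A rule is *greedy* if it adopts every successful proposal.

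Agents know the action sets and remember past proposals and bits. They use no utilities, not even their own. An *expert* is an arbitrary source of suggested strategies, which may depend on the game and on the past.

## 3. TRACE

Section 3.1 relates TRACE to earlier work and defines it. Section 3.2 states its properties, which are proved in Sections 3.3 and 3.4.

### 3.1 Introduction

Foster and Young's regret testing learns equilibria of two-agent games [5]. Germano and Lugosi extended it to generic games with any number of agents [7]. By making the maximum regret public, Hines and Larson covered all games [9]. Their algorithm combines expert advice, local sampling and occasional uniform resets.

**Theorem 1 (Hines and Larson)** *If experts are consulted with probability below one and resets have positive probability, then under FRAME $r(\sigma^t)\to0$ almost surely.*

This leaves two issues open.

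1. No rate is given. A uniform proposal has regret at most $\epsilon$ with probability at least $(\epsilon/2D)^D$, so the argument yields a time of order $\epsilon^{-D}$.
2. The theorem allows play to move between different equilibria forever.

Later work does not settle these issues. Gemp, Marris and Piliouras obtain polynomial rates by minimizing a different loss, under an isolation assumption [6]. Exponential rates for search by comparisons are known for strongly convex functions [10] and for other well-conditioned classes [1]. Regret, however, can have local minima and arbitrarily thin curved valleys. Malherbe, Contal and Vayatis search by learning a ranking of the domain, which is close in spirit to our approach, but their general rate bound is polynomial [14].

Agents who know their utilities could signal them to one another [8]. Our model excludes this, since the bit is the only source of information.

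TRACE uses tiny proposals to measure the gain that is on top. The difficulty is that a greedy learner can never return to a higher regret. If it descends too far, it may be unable to find the profiles where other gains can be measured. TRACE therefore keeps its regret well above its measurement error, and shrinks the two together.

We need some terminology.

- To *blur* $y_i$ by $\rho$, agent $i$ replaces it with $(1-\rho)y_i+\rho\xi_i$, where $\xi_i$ is an independent uniform draw from $\Sigma_i$. A uniform draw is itself a blur by 1.
- A profile $x$ is *$h$-clean* if $B(x,h)\subseteq\Sigma$ and $r$ agrees with a single gain on $B(x,h)$.
- The *$\nu$-grid* consists of the profiles whose probabilities are multiples of $1/\lceil1/\nu\rceil$. A *$\nu$-chain* is a sequence of distinct grid points with consecutive distances at most $3\nu$. Any path can be shadowed by a chain that lies within $\nu$ of it, by sampling, rounding and erasing loops.
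- In a *consultation round*, each agent $i$ independently proposes its expert's suggestion, blurred, with probability $p_i<1$. Otherwise it proposes a uniform draw.

For a finite collection $L$ of nonzero functions, let

$$r_L=\max\Big(0,\ \max_{f\in L}f/\|f\|\Big),\qquad r_\emptyset=0.$$

The subroutine Probe is defined in Section 3.3. All searches break ties in a fixed order, so every agent can compute the next proposal from the public record.

**Algorithm 1: TRACE**

Start at a uniform profile and adopt every successful proposal. Fix a sequence $U_1,U_2,\dots$ in which every closed cube with rational corners appears infinitely often. Epoch $k=1,2,\dots$ has three parts.

1. **Consultation.** Hold $k$ consultation rounds with blur $2^{-k}$. Set $\eta=(\rho_{\min}/2t^2)^{n+1}$, where $t$ is the round number and $\rho_{\min}$ is the least blur used so far.

2. **Survey.** Consider all pairs consisting of a proposal made before this survey and an $\eta^2$-chain. Let $S$ be their number, and let $\rho=\eta^2/S$. For each pair, walk from the proposal along the polygon through the chain, proposing points at spacing at most $\rho$, blurred by $\rho$. At the first success, say in round $t'$, call Probe$(\rho/t'^2)$ and end that walk. Let $L$ be the list of outputs.

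3. **Laps.** Repeat the following lap. Set $\lambda=\log(1/\eta)$ and $L'=\emptyset$. For $l=1,\dots,M$:
   - Put $\theta_l=\eta/\lambda^{3l}$. Look for an $\eta^2$-grid point $y$ within $1/\lambda$ of the current profile such that
   $$\theta_l/\lambda\le r_L(y)\le\lambda\theta_l,\qquad r_{L'}(y)\le\theta_l/\lambda^2. \tag{2}$$
   In the first step of the epoch's first lap, look in $U_k$ instead.
   - If there is no such point, finish the lap. Otherwise propose $y$ blurred by $\eta^2$, call Probe$(\eta^4)$, and add the output to $L'$.

   When the lap finishes, replace $L$ by $L'$ and $\eta$ by $\eta^2$.

The epoch ends if step $l=1$ finds no point, if a blurred $y$ fails, or if a probe in a lap returns a function of norm less than $2/\eta$.

### 3.2 Theoretical Properties

We first show that greedy verdicts can measure a gain on all of $\Sigma$.

**Proposition 1** *The greedy procedure Probe$(h)$ uses at most $c_0n|A|\log(1/h)$ rounds. Let $h$ be small enough in terms of $m_1,\dots,m_n$, and let $x$ be the starting profile. Then all proposals lie in $B(x,h)$. If $x$ is $h$-clean with the gain $f$ on top, the output $\hat f$ satisfies*

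$$\|\hat f-f/r(x)\|\le h.$$

**Proof:** See Section 3.3. □

The next proposition is our main result.

**Proposition 2** *Let $K=c_1nM|A|$. In every finite game and for all experts, TRACE almost surely converges to a single Nash equilibrium, and*

$$r(\sigma^t)\le2^{-t/K}\quad\text{for all sufficiently large }t.$$

**Proof:** See Section 3.4. □

#### 3.2.1 Example

Let two agents choose probabilities $x_1$ and $x_2$, with utilities $x_1(x_2-z_2)$ and $-x_2(x_1-z_1)$ for an unknown $z\in(0,1)^2$. The equilibrium is $z$. When a gain of agent 1 is on top, a probe reveals $z_2$ but not $z_1$.

To refine $z_1$, the agents must stand where a gain of agent 2 is on top. Their best guess at $z$ need not be such a place. Condition (2) instead asks for a profile that nearly satisfies the gains just measured and violates an older estimate by a controlled amount. This brings a different gain to the top.

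### 3.3 Proof of Proposition 1

We begin with two lemmas about clean profiles.

**Lemma 1** *If every agent blurs its component of a profile by at least $\rho$, the result is $h$-clean except with probability $O(h/\rho)$.*

**Proof:** See Appendix A. □

**Lemma 2** *Let $x$ be $h$-clean with $f$ on top. Then $r(x)>0$. On $B(x,h)$, the derivatives of order $j$ of $F=f/r(x)$ are $O(h^{-j})$. Moreover, $\|F\|=O(h^{-n})$.*

**Proof:** On the cube, $f$ is nonnegative, not identically zero, and affine in each coordinate. Thus $f(x)$ is the average of the corner values, and these are not all zero. It follows that $f(x)>0$ and that $0\le F\le2^D$ on the cube. Derivatives of $F$ equal difference quotients across the cube, which gives their bound. The last claim follows by Taylor expansion, since $F$ has degree at most $n$. □

We now define Probe and prove Proposition 1. Every proposal of Probe is blurred by $h^{6n+5}$. If a step is undefined, Probe stops and returns the constant 1. Whatever the verdicts, the points below lie within $O(h^3)$ of $x$. For the analysis, suppose that $x$ is $h$-clean with $f=g_{i,a}$ on top. By Lemma 2, the first derivatives of $F$ vary by $O(h)$ among these points.

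**Proof:** *Step 1: a descent direction.* We use the familiar device of comparing directional derivatives (see, for example, [12]). Hold a knockout contest among the $2D$ signed coordinate vectors. To compare a challenger $v'$ with the champion $v$, propose the current profile plus $h^3(v'-v)$. The challenger wins if this succeeds. Each verdict is correct unless the two derivatives differ by $O(h)$.

Replacing $x_i$ by $a$ takes $F$ affinely from 1 to 0, so some signed coordinate derivative at $x$ is at most $-1/D$. Let $v$ be the winner and let $x'$ be the current profile after the contest. Then $\kappa=-\partial_vF(x')$ satisfies $1/(2D)\le\kappa=O(1/h)$. Put

$$w=(F-F(x'))/\kappa,$$

so that $w(x'+sv)=-s$.

*Step 2: ties.* The *nodes* are the $|A|$ points $y=x'+h^5e$, where $e$ ranges over the vertices of $\Sigma$. For each node,

$$w(y+bv)=w(y)-\mu b,\qquad w(y)=O(h^4),\qquad \mu=1+O(h).$$

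We find two approximate ties for each node. Number them $j=1,\dots,2|A|$.

To find tie $j$, start with $s=b=jh^3$ and $u=h^{7/2}$, and propose $x'+sv$. Then repeat the following until $u\le\delta:=h^{6n+3}$.

> Of the points $x'+sv$ and $y+bv$, propose the one that is not current. Advance the loser by $u/2$ along $v$. Replace $u$ by $3u/4$.

Both points advance by $O(h^{7/2})$ in total. Hence the previous tie left the current profile at $w=-(j-1)h^3+O(h^{7/2})$, and the opening proposal succeeds.

We claim that the two values of $w$ always differ by at most $u$. Initially they differ by $O(h^4)$. Blurring changes $w$ by $O(h^{6n+4})$, so the loser's value minus the winner's lies in $[-u/10,u]$. Advancing lowers the loser's value by between $0.4u$ and $0.6u$. The new difference is therefore at most $3u/4$ in absolute value, which proves the claim.

The two ties $(s_1,b_1)$ and $(s_2,b_2)$ for a node satisfy $|w(y)-\mu b_k+s_k|\le\delta$. They also satisfy $b_2-b_1\ge h^3/2$ and $b_k=O(h^3)$. Eliminating $\mu$ gives

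$$w(y)=\frac{s_2b_1-s_1b_2}{b_2-b_1}+O(\delta).$$

*Step 3: interpolation.* The function $e\mapsto w(x'+h^5e)$ is affine in each agent's block, so it is determined by its values at the vertices. Interpolating the measured values gives a function $\hat w$ with $\|\hat w-w\|=O(\delta h^{-5n})$.

*Step 4: the zero level.* Define

$$\omega(w)=\min_{j,\,b}\ \max\{w(\sigma):\text{agent }j\text{ plays action }b\text{ in }\sigma\}.$$

We claim that $\omega(f)=0$. For $(j,b)=(i,a)$ the maximum is 0. For $j\ne i$, the set contains a profile in which $i$ plays $a$, so the maximum is at least 0. For $j=i$, we have $f(b,x_{-i})\ge0$, because $a$ is a best response to $x_{-i}$.

Consequently,

$$F=\frac{w-\omega(w)}{w(x)-\omega(w)},$$

and the denominator equals $1/\kappa$. Probe returns this expression with $\hat w$ in place of $w$. The functional $\omega$ is 1-Lipschitz, $\kappa=O(1/h)$ and $\|F\|=O(h^{-n})$. The error is therefore $O(\delta h^{-6n-1})=O(h^2)\le h$.

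Step 1 takes fewer than $2D$ rounds. Each of the $2|A|$ ties takes at most $2+(6n+3)\log_{4/3}(1/h)$ rounds. □

Since $\|F\|\ge1$, a probe at a clean profile also determines $f/\|f\|$ to within $O(h)$. Since $\|f\|\le1$, it can certify low regret: for $0<\eta\le1$,

$$\|\hat f\|\ge2/\eta\quad\Longrightarrow\quad r(x)\le\eta. \tag{3}$$

### 3.4 Proof of Proposition 2

We first determine which sets of gains control the regret near a suitable equilibrium.

**Lemma 3** *There are an equilibrium $z$, rational cubes $U$ and $U^+$ with $z\in\operatorname{int}U$ and $U\subset\operatorname{int}U^+$, and constants $C\ge1$ and $\beta>0$ with the following property. Every set $J$ of nonzero gains satisfies $r_J\le Cr$ and is of one of two kinds.*

- *It is **complete**: $r\le Cr_J$ on $U^+\cap\Sigma$.*
- *It is **incomplete**: both of the following hold.*
  - *(a) There is a path $\gamma:[0,1]\to\Sigma$ with $\gamma(0)=z$ and positive regret elsewhere, along which $r_J/r\to0$ at 0.*
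  - *(b) For all small $\theta>0$ and every $z'\in\mathcal N\cap U^+$, some profile $y$ has $r(y)=\theta$, $|y-z'|\le\theta^\beta$ and $r_J(y)\le\theta^{1+\beta}$.*

*The empty set is incomplete.*

**Proof:** The bound $r_J\le Cr$ holds because there are finitely many nonzero gains.

Let $X_J$ be the graph of $r_J/r$ over $\Sigma\setminus\mathcal N$. Let $Z_J$ be the closed set of equilibria $z'$ with $(z',0)\in\overline{X_J}$. The boundaries of the sets $Z_J$ relative to $\mathcal N$ are nowhere dense in $\mathcal N$, and there are finitely many of them. Choose $z\in\mathcal N$ outside all of them, and take $U^+$ small.

If $z\notin Z_J$, then $r_J/r$ is bounded away from zero near $z$, so $J$ is complete. Otherwise $\mathcal N\cap U^+\subseteq Z_J$. This case includes $J=\emptyset$, because $\mathcal N$ has empty interior.

In the second case, (S2) applied to $X_J$ gives a path as in (a) from every $z'\in\mathcal N\cap U^+$. By the intermediate value theorem,

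$$\varphi(z',\theta)=\min\{|y-z'|+r_J(y)/\theta:\ r(y)=\theta\}$$

tends to 0 as $\theta\downarrow0$. This function is 1-Lipschitz in $z'$, so the convergence is uniform on the compact set $\mathcal N\cap U^+$. Applying (S3) to $\max_{z'}\varphi(z',\theta)$ gives (b). □

Next we record three events of probability one. Let $\rho_t$ be the least blur used in round $t$.

- **(E1)** The initial profile and every proposal are clean for some positive radius. For all large $t$, the proposal of round $t$ is $(\rho_t/t^2)$-clean.
- **(E2)** All but finitely many of the blurred points $y$ proposed in laps are $\eta^4$-clean.
- **(E3)** If there are infinitely many epochs, the proposals are dense in $\Sigma$.

The first two follow from Lemma 1 and the Borel–Cantelli lemma. For (E2), note that epoch $k$ starts with $\eta\le1/(2k^2)$ and that each lap squares $\eta$. Event (E3) holds because each consultation round is uniform with probability $\prod_i(1-p_i)>0$.

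Fix an outcome in these events. Then Proposition 1 applies to all but finitely many probes. In the next two lemmas, suppose that there are infinitely many epochs. By (E3), the regret then tends to zero.

**Lemma 4** *In every sufficiently late epoch, the survey ends with regret at least $\eta$, and with $r_L=r_J+O(\eta^2)$ for a complete set $J$.*

**Proof:** Let $s$ be the regret when the survey starts. By (E1) and Lemma 2, $s\ge c(\rho_{\min}/t^2)^n$, where $c>0$ does not depend on the epoch. Hence $s\ge2\eta$ in late epochs.

Under a greedy rule, every past proposal has regret at least the current regret. Each proposal of a walk lies within $3\rho$ of a past proposal. A walk and its probe therefore lower the regret by $O(\rho)$. The whole survey lowers it by $O(S\rho)=O(\eta^2)$.

Let $J$ be the set of gains on top at the probed points. Proposition 1 gives $r_L=r_J+O(\eta^2)$. Suppose that $J$ is incomplete, and take its path $\gamma$ from Lemma 3(a). There are only finitely many such paths to consider. By (E3), in a late epoch some earlier proposal lies in a fixed convex neighborhood of $\gamma(1)$ on which regret is bounded away from zero.

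Consider the walk from that proposal along a chain shadowing $\gamma$ back to $z$. Its endpoint has regret $O(\eta^2)$, so the walk has a first success $y$, and $r(y)=s-O(\eta^2)$. Since $s$ is small, $y$ does not come from the opening segment. It therefore lies within $O(\eta^2)$ of a point of $\gamma$ with regret $s+O(\eta^2)$.

As $s\to0$ and $\eta^2=o(s)$, Lemma 3(a) gives $r_J(y)=o(s)$. Every $f\in J$ satisfies $f\le r_J$, so the gain on top at $y$ is not in $J$. This is a contradiction, because $y$ was probed. □

**Lemma 5** *A sufficiently late epoch with $U_k=U$ never ends.*

**Proof:** The first point of the first lap is chosen in $U$. After that, each lap moves the profile by $O(1/\lambda)$, and $\lambda$ doubles from lap to lap. In a late epoch, all points considered in the laps are therefore as close to $U$ as we wish.

We show by induction that each lap starts with:

- regret at least $\eta$;
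- $r_L=r_J+O(\eta^2)$ for a complete set $J$;
- regret at most $\sqrt\eta$, unless it is the first lap.

Lemma 4 starts the induction. During a lap, let $J'$ be the set of gains measured so far, so that $r_{L'}=r_{J'}+O(\eta^4)$. Errors of order $\eta^2$ are negligible beside $\theta_M/\lambda^2$.

Suppose that step $l$ finds a point, and let $y$ be its blurred version. By (2) and the completeness of $J$,

$$\frac{\theta_l}{2C\lambda}\le r(y)\le2C\lambda\theta_l,\qquad r_{J'}(y)\le\frac{2\theta_l}{\lambda^2}. \tag{4}$$

Put $\theta_0=\eta$. The regret before this step is at least $\theta_{l-1}/(3C\lambda)=\lambda^2\theta_l/(3C)$. For large $\lambda$, (4) now has three consequences.

1. The proposal $y$ succeeds.
2. The gain on top at $y$ is not in $J'$.
3. Since $r(y)\le2C\eta/\lambda^2$, the probe's output has norm at least $2/\eta$.

The probe lowers the regret by $O(\eta^4)$, which leaves it at least $\theta_l/(3C\lambda)$.

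We next show that step $l$ does find a point whenever $J'$ is incomplete. In the first step of the first lap, take $z'=z$. In any other step the regret is at most $\sqrt\eta$, so (1) gives an equilibrium $z'\in U^+$ within $\eta^{\alpha/2}$ of the current profile. Take the point supplied by Lemma 3(b) for $J'$, $z'$ and $\theta_l$, and round it to the grid. Every fixed positive power of $\eta$ is eventually smaller than every fixed power of $1/\lambda$. Hence the rounded point lies in the search region and satisfies (2).

In particular, step 1 finds a point, so none of the conditions for ending the epoch occurs. If the lap finishes early, $J'$ must be complete. If it runs for $M$ steps, $J'$ contains every gain and is again complete. The final regret lies between $\theta_M/(3C\lambda)\ge\eta^2$ and $\eta$. This is the induction hypothesis with $\eta^2$ in place of $\eta$. □

We can now prove Proposition 2.

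**Proof:** The cube $U$ appears infinitely often in the sequence $U_k$. Lemma 5 therefore contradicts the assumption of infinitely many epochs. So some epoch has infinitely many laps. The remaining argument applies whichever cube that epoch uses.

After the first lap, each lap moves the profile by $O(1/\lambda)$, and $\lambda$ doubles each time. Hence $\sigma^t$ converges.

Every probe in these laps passes the norm test. By (E2) and (3), each late lap ends with regret at most its value of $\eta$. By Proposition 1, this lap takes at most $5c_0nM|A|\log(1/\eta)$ rounds. Summing a geometric series, the following lap ends by round

$$t_0+20c_0nM|A|\log(1/\eta),$$

where $t_0$ is the round in which the laps began. Thus $r(\sigma^t)\le2^{-t/K}$ for large $t$, with $c_1=21c_0$. By continuity, the limit is an equilibrium. □

## 4. Selective-TRACE

TRACE has two drawbacks. We have no useful bound on the time until its last epoch begins, and it ignores the experts during surveys and laps. Both are removed if agents may decline a successful proposal, as FRAME sometimes does with resets. The feedback is still one bit per round.

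### 4.1 A Selective Approach

**Definition 2** *The trap level $\tau$ is the least positive value of $r$ at a local minimum of $r$ on $\Sigma$. If there is none, $\tau=\infty$.*

The set of local minimum values is countable, since each is the minimum of $r$ on a rational cube intersected with $\Sigma$. By (S1) the set is finite, so $\tau>0$.

The subroutine below proposes a profile that satisfies all known gains. If the proposal fails, it locates a gain that blocks the way. Adding violated constraints one at a time is the idea of cutting-plane methods [13].

**Algorithm 2: Descend$(\epsilon)$**

Set $L=\emptyset$ and run at most $M$ stages. Each stage proceeds as follows.

1. Let $x$ be the current profile and let $\hat f$ be the output of Probe$(\epsilon^{10})$. Stop if $\|\hat f\|\ge2/\epsilon$. Otherwise add $\hat f$ to $L$ and set $W=\{\hat f\}$. Let $p$ minimize $\hat f$ over the $\epsilon^8$-grid points of $B(x,\epsilon^5)$.

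2. Call an $\epsilon^8$-chain from $p$ *admissible* if every member of $W$ is at most $1-\epsilon^5/4$ along it, and every member of $L$ is at most $\epsilon^3$ at its endpoint. Choose an admissible chain whose greatest distance from $p$ is least.

3. Propose the endpoint, blurred by $\epsilon^3$. If this succeeds, adopt it and end the stage.

4. Otherwise extend the chain straight to the failed proposal, at spacing at most $\epsilon^8$. Propose $p$ and then bisect along the extended chain, blurring these proposals by $\epsilon^8$ and adopting none. This locates a success next to a failure. Propose that success again and adopt it. Call Probe$(\epsilon^{10})$, add the output to $L$ and $W$, and return to step 2.

The procedure also stops if a step is impossible, or if step 3 fails $M$ times in one stage.

A chain has $O(\epsilon^{-8D})$ points. By Proposition 1, for small $\epsilon$ Descend therefore takes at most

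$$T(\epsilon)=\lceil c_2nM^2|A|\log(1/\epsilon)\rceil$$

rounds. Its least blur is $\epsilon^q$, where $q=60n+50$.

*Selective-TRACE* fixes a small $\epsilon_0$, depending only on $m_1,\dots,m_n$, and sets $\epsilon_k=\epsilon_{k-1}^q$. Phase $k\ge1$ consists of $T(\epsilon_k)$ greedy consultation rounds with blur $\epsilon_{k-1}^{1/(4n)}$, followed by Descend$(\epsilon_k)$. Thus at least half of all rounds are consultation rounds.

### 4.2 Theoretical Properties

**Proposition 3** *Let $K'=c_3n^2M^2|A|$. Start Selective-TRACE at a uniform profile, or at any profile with regret at least $\tau$. In every finite game and for all experts, the expected number of rounds until the regret is at most $\epsilon\in(0,1)$ is at most*

$$K'\log(1/\epsilon)+C_0(1+\tau^{-D}),$$

*where $C_0$ depends only on the $m_i$ and $p_i$. Almost surely, $\sigma^t$ converges to a single equilibrium and $r(\sigma^t)\le2^{-t/K'}$ for all large $t$.*

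The term $\tau^{-D}$ pays for getting below the trap level once, and this is where a good expert saves time. We need two lemmas.

**Lemma 6** *If $r(p)<\tau$, a path in $\{r\le r(p)\}$ joins $p$ to an equilibrium. Each game has a $\beta>0$ such that, for small $r(p)$, the path can be kept within $r(p)^\beta$ of $p$.*

**Proof:** By (S1), the component of $\{r\le r(p)\}$ containing $p$ is compact, path connected and separated from the other components. A minimizer of $r$ on it is a local minimum with value below $\tau$, and hence an equilibrium.

For the second claim, apply (S4) to $r$. In a simplex containing $H^{-1}(p)$, the total barycentric weight on vertices of positive value is at most a constant times $r(p)$. For small $r(p)$ there is thus a vertex of value zero. Move that weight linearly onto it. The regret falls linearly to zero, along a segment whose length is at most a constant times $r(p)$. Finally, $H$ is Hölder continuous, by (S3) applied to its modulus of continuity. □

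**Lemma 7** *Suppose that Descend$(\epsilon)$, with $\epsilon\le\epsilon_0$, starts at an $\epsilon^5$-clean profile of regret $s_0<\tau$. With probability at least $1-\epsilon/2$, it ends with regret at most $\epsilon$. If $s_0$ and $\epsilon$ are small in terms of the game, then on the same event it moves a total distance $O(s_0^\beta+\epsilon)$.*

**Proof:** By Lemma 1, except with probability $O(\epsilon^2\log(1/\epsilon))\le\epsilon/2$, all proposals of step 3 are $\epsilon^5$-clean and all bisection points are $\epsilon^{10}$-clean. Assume this, so that every probe is accurate. If step 1 stops, (3) gives the required bound.

Consider a stage that starts with regret $s\ge\epsilon^2$ and does not stop in step 1. Write $f=g_{i,a}$ for the gain on top. Moving $x_i$ a fraction $\epsilon^5/2$ of the way to $a$ multiplies $f$ by $1-\epsilon^5/2$. Hence

$$r(p)\le s\big(1-\epsilon^5/2+O(\epsilon^6)\big). \tag{5}$$

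A point adopted in step 4 lies within $O(\epsilon^8)$ of a failed proposal. Until the stage ends, the current regret is therefore $s(1-O(\epsilon^6))$. It follows that the blurred $p$ succeeds. It also follows that each member of $W$ is within $\epsilon^{10}$ of $g/s_g$, for some gain $g$ and some $s_g=s(1-O(\epsilon^6))$.

Take a chain shadowing the path of Lemma 6. By (5), it satisfies the condition on $W$. At its endpoint all gains are at most $O(\epsilon^8)$. All probes so far started at regret at least $\epsilon^2/2$, so the members of $L$ are at most $O(\epsilon^6)$ there. Thus an admissible chain exists.

At a point adopted in step 4, each gain represented in $W$ is at most $s(1-\epsilon^5/5)$. On the chain this follows from admissibility, and on the extension these gains are at most $O(\epsilon^3)$. The regret at that point is larger, so the gain on top is new to $W$. Step 3 therefore succeeds within $M$ attempts.

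At the point it adopts, every gain represented in $L$ is at most $O(\epsilon^3)$. So either the regret is below $\epsilon^2$, or the gain on top is new to $L$. There are at most $M$ gains, which proves the first claim.

For the second claim, take $\epsilon$ small compared with the norms of the nonzero gains. Then any stage starting below regret $\epsilon^2$ stops in step 1. In every other stage, Lemma 6 and the minimal choice in step 2 keep the chain within $s_0^\beta+\epsilon^8$ of $p$. □

We now prove Proposition 3.

**Proof:** Every proposal made before the call to Descend$(\epsilon_k)$ was blurred by at least $\epsilon_k$. By Lemma 1, all of them, and a uniform initial profile, are $\epsilon_k^5$-clean except with probability $\epsilon_k/2$.

If $\tau$ is finite, each consultation round proposes a profile of regret below $\tau$ with probability at least

$$\pi=(\tau/3D)^D\prod_i(1-p_i).$$

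By Lemma 7, phase $k$ ends with regret above $\epsilon_k$ with probability at most

$$e^{-\pi T_k}+\epsilon_k,\qquad T_k=T(\epsilon_k). \tag{6}$$

If $\tau=\infty$, the first term is absent.

Phase $k$ ends by round $4T_k$, and $T_{k+1}\le qT_k$. Let $k_0\ge1$ be the first index with $\epsilon_{k_0}\le\epsilon$. The expected time is at most

$$4T_{k_0}+4q\sum_{k\ge k_0}T_k\big(e^{-\pi T_k}+\epsilon_k\big).$$

The first term is at most $K'\log(1/\epsilon)+O(1)$. The sum is $O(1+1/\pi)$, because $T_k$ grows geometrically.

The bounds (6) are summable. Almost surely, then, every late phase ends with regret at most $\epsilon_k$, which gives the stated rate.

By Lemma 1 and Borel–Cantelli, the consultation proposals of every late phase are $\epsilon_{k-1}^{1/(2n)}$-clean. By Lemma 2, their regret is at least a game-dependent constant times $\epsilon_{k-1}^{1/2}$, so they all fail. Lemma 7 then bounds the movement in phase $k$ by $O(\epsilon_{k-1}^\beta+\epsilon_k)$. This is summable, so $\sigma^t$ converges. □

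### 4.3 Lower Bounds

Here every agent has two actions, so $D=n$. We consider any rule in the model of Section 2.3, without experts who know the game.

**Proposition 4** *For every such rule, the following hold.*

1. *If $n\ge2$, there is a game in which $\liminf_t t^{-1}\log r(\sigma^t)\ge-1/D$ almost surely.*
2. *If $n\ge4$ and $\tau$ is small, there is a game with trap level $\tau$ and a starting profile of regret $\tau$, from which the first success takes at least $\frac12(72\tau)^{-(D-2)}$ rounds in expectation.*

**Proof:** We use a variant of Jordan's cyclic matching game [11]. Arrange $d\ge2$ agents in a cycle, and let $x_j$ be the probability that agent $j$ plays its first action. Draw $z$ uniformly from $[1/3,2/3]^d$ and set

$$u_j=\pm x_j(x_{j+1}-z_{j+1}),$$

with exactly one minus sign.

For $\epsilon\le1/36$, regret at most $\epsilon$ implies $|x-z|\le6\epsilon$. Indeed, if $|x_{j+1}-z_{j+1}|>6\epsilon$, agent $j$ puts weight below $1/6$ on its worse action. Then $|x_j-z_j|>1/6$, and $x_j-z_j$ has the sign of $\pm(x_{j+1}-z_{j+1})$. Going once around the cycle gives a contradiction.

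For part 1, take $d=n$ and fix the rule's random choices. As $z$ varies, $\sigma^t$ takes at most $2^t$ values. Hence

$$P\big(r(\sigma^t)\le\epsilon\big)\le2^t(36\epsilon)^D.$$

Take $\epsilon=(2^{-t}t^{-2})^{1/D}$ and apply the Borel–Cantelli lemma and Fubini's theorem.

For part 2, we adapt the locally optimal profile exhibited in [9]. Let

$$u_1=x_1\big(\tau+(1-\tau)x_2\big),\qquad u_2=x_2\big(\tau+(1-\tau)x_1\big).$$

The other $n-2$ agents play the cyclic game with utilities multiplied by $x_1$. Start at $x=0$, where the regret is $\tau$.

With $m=\min(x_1,x_2)$, we have

$$r(x)\ge\tau+m\big(1-2\tau-(1-\tau)m\big).$$

So regret below $\tau$ forces $x_1,x_2>1-2\tau$, and then the other coordinates must be within $12\tau$ of $z$. In particular, the starting profile is a local minimum.

From a profile with regret in $(0,\tau)$, move a fraction $\zeta$ of the way to $(1,1,z)$. Each agent's regret is a product of one factor that is multiplied by $1-\zeta$, and at most two factors that exceed $1/4$ and change by $O(\zeta\tau)$. For small $\tau$ the regret therefore decreases. Thus the trap level is exactly $\tau$.

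Until the first success, the proposals follow a sequence that is independent of $z$. Each succeeds with probability at most $(72\tau)^{n-2}$. The probability of a success within $t$ rounds is at most $t(72\tau)^{n-2}$. Summing the tail probabilities gives the bound on average over $z$, and hence for some $z$. □

## 5. Conclusion

We asked how much the greedy verdict used by FRAME can achieve. There are three answers.

- The verdict alone gives convergence to a single Nash equilibrium in every finite game, with regret eventually at most $2^{-t/K}$.
- If agents may decline an improvement, the expected time is logarithmic in $1/\epsilon$, plus a one-time cost for escaping local minima. This holds with arbitrary experts.
- Exponential decay is the best possible order, and in the worst case the one-time cost is unavoidable.

Two questions remain. The best value of $K$ for two-action games lies between $D$ and $c_1nM|A|$, and we have not determined it. We also do not know whether a greedy rule can match the finite-time bound of Proposition 3.

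## Appendix A. Clean Profiles

This appendix proves Lemma 1.

**Proof:** The blurred profile $x$ is uniform on a product of scaled simplices. Its density is $O(1)$ relative to the uniform distribution on a box whose sides are all at least $\rho$.

Let $w$ be a nonzero function that is affine in each coordinate. Its values on $B(x,h)$ are convex combinations of its corner values. If $w$ vanishes somewhere on the cube, it therefore vanishes on an edge.

Fix one of the $D2^{D-1}$ edges, parallel to coordinate $k$. For almost every value of the other coordinates of $x$, the restriction of $w$ to the line through that edge is a nonzero affine function. It has at most one zero. That zero lies on the edge only when $x_k$ belongs to an interval of length $2h$. Summing over the edges, $w$ vanishes on $B(x,h)$ with probability $O(h/\rho)$.

Apply this to the differences of distinct gains and to the action probabilities $\sigma_i(a)$. If none of these vanishes on the cube, then the cube lies in $\Sigma$ and the order of the gains is constant on it. Hence $x$ is $h$-clean. □
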